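\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noline]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}^n}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rdepth}{\textup{rdepth}}
\newcommand{\loss}{\textup{loss}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
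\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Differentially Private Deepest Regression with Near-Optimal Depth Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cumings-Menon (2022) gave two private versions of the deepest regression estimator. One is differentially private (DP) but needs \textit{a priori} bounds on the coefficients, and the other avoids these bounds by relaxing the guarantee to random differential privacy. This paper constructs an $(\epsilon,\delta)$-DP estimator that needs no bounds and is accurate without distributional or general position assumptions. On every real dataset with $n$ observations and $d$ coefficients, with probability at least $1-\beta$, its regression depth is within
$O\big(\tfrac d\epsilon[\log\tfrac1\delta+\log^2(2d)\log\tfrac{n\log\kappa}{\beta}]\big)$
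of the maximum. Here $\kappa$ is a condition number that is finite for every dataset and is not an input to the mechanism. We also show that a loss of order $d\log(1/\delta)/\epsilon$ is unavoidable, so the bound is optimal up to a constant factor when $\delta$ is small. The estimator is not claimed to be computationally efficient.
\end{abstract}

\maketitle

\section{Introduction}

Most differentially private (DP) regression methods ask the user for bounds on the data or on the coefficients, or have accuracy guarantees that rely on a model for the population. Neither may be available when the data are confidential and thick tailed. The deepest regression of \citet{rh99} is a natural target in this situation, since its objective depends on the fit only through the signs of the residuals and changes by at most one when an observation is replaced.

\citet{cm22} privatized this estimator using smooth sensitivity. Corollary 2 of that paper gives $(\epsilon,\delta)$-DP when a bounded feasible set of coefficients is supplied. Its Theorem 5 dispenses with this set, but assumes independent, identically distributed observations, requires $n$ to be at least of order $d^3\log n$, and only provides the weaker guarantee of random differential privacy \citep{hrw13}. The accuracy of these mechanisms is not bounded theoretically. The best distribution-free accuracy bound we are aware of comes from a routine use of the exponential mechanism, which loses $O(d^2b/\epsilon)$ in depth when the data lie on a known grid of $b$-bit numbers.

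Our main result, Theorem \ref{thm:main}, gives an estimator that is $(\epsilon,\delta)$-DP on all real datasets of every size and takes no bounds as input. With probability at least $1-\beta$, its depth falls short of the maximum by
\begin{align*}
O\left(\frac d\epsilon\left[\log\frac1\delta+\log^2(2d)\,\log\frac{n\log\kappa(D)}{\beta}\right]\right),
\end{align*}
where $\kappa(D)$ measures the range of the nonzero minors of the data matrix. For $b$-bit data, $\log\log\kappa(D)=O(\log(2db))$. The dependence on $d$ therefore falls from quadratic to nearly linear, the dependence on $b$ falls from linear to logarithmic, and $b$ need not be known. Theorem \ref{thm:lower} shows that the term $d\log(1/\delta)/\epsilon$ is necessary.

The difficulty is that regression depth is not quasi-concave, and its deep cells can be extremely thin in unknown directions. We use an exponential mechanism whose base density at a fit is the inverse volume of an ellipsoid adapted to the nearby observation hyperplanes, which gives thin cells enough mass. A single observation can change such a density by an enormous factor, so ellipsoids are also rewarded for being supported by many observations in every direction. The key step shows that an ellipsoid that is poorly supported in $p$ directions can be repaired at a cost proportional to $p$, rather than $d$. This is what makes a polylogarithmic number of observations per direction sufficient.

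Section \ref{sec:prelim} collects definitions and reviews related work. Section \ref{sec:core} constructs the base mechanism for any monotone score of a system of linear inequalities. Section \ref{sec:reg} contains the regression estimator and the lower bound, and Section \ref{sec:disc} discusses limitations.

\subsection{Notation}

Let $\DD$ be the set of datasets of $n$ observations $(\bx_i,y_i)\in\rr^{d-1}\times\rr$. We write $\bz_i=(1,\bx_i^\top)^\top$, and $r_i(\bt)=y_i-\bz_i^\top\bt$ for the residual of the fit $\bt\in\rr^d$. Logarithms are natural unless a base is shown, $\lVert\cdot\rVert$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. For $A\succeq0$, let $E(A)=\{A^{1/2}\bh:\lVert\bh\rVert\le1\}$. The volume of the unit ball in $\rr^k$ is $\omega_k$, and $\avg$ denotes an average with respect to Lebesgue measure. Finally, $\vol(\bh_i:i\in G)$ is the square root of the Gram determinant of the listed vectors, which is one when $G$ is empty.

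\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

For probability distributions $P,P'$, write $P\approx_{\epsilon,\delta}P'$ if $P(O)\le e^\epsilon P'(O)+\delta$ and $P'(O)\le e^\epsilon P(O)+\delta$ for every event $O$.

\begin{definition}
\citep{dmns06,dr14} A mechanism on $\DD$ is $(\epsilon,\delta)$-DP if its output distributions on any two datasets that differ in one observation satisfy $P\approx_{\epsilon,\delta}P'$.
\end{definition}

We use three standard facts \citep{dr14}. Post-processing preserves privacy. The parameters $\epsilon$ and $\delta$ add under adaptive sequential composition. Lastly, if $P$ and $P'$ are joined by a chain of $k$ relations $\approx_{\epsilon,\delta}$, then
\begin{align}\label{eq:group}
P(O)\le e^{k\epsilon}P'(O)+\delta\sum_{j=0}^{k-1}e^{j\epsilon}.
\end{align}
The following criterion will be applied twice.

\begin{lemma}\label{lem:dom}
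Let $f^-,f,g$ be nonnegative integrable functions on a measure space, with $\int f^->0$. If $f^-\le f\le e^\epsilon f^-+g$ and $\int g\le\delta\int f$, then the distributions $P^-$ and $P$ with densities proportional to $f^-$ and $f$ satisfy $P\approx_{\epsilon,\delta}P^-$.
\end{lemma}
\begin{proof}
Since $\int f\ge\int f^-$, we have $P(O)\le e^\epsilon P^-(O)+\delta$. Also, $(1-\delta)\int f\le e^\epsilon\int f^-$, which together with $f^-\le f$ gives $(1-\delta)P^-(O)\le e^\epsilon P(O)$.
\end{proof}

\subsection{Regression Depth}

\begin{definition}
\citep{rh99,miz02} The regression depth of $\bt\in\rr^d$ is
\begin{align*}
\rdepth(\bt,D)=\min_{\bu\ne\boldsymbol0}\#\{i:r_i(\bt)\,\bz_i^\top\bu\ge0\}.
\end{align*}
We call $\loss(\bt,D)=\max_{\bt'\in\rr^d}\rdepth(\bt',D)-\rdepth(\bt,D)$ the depth loss of $\bt$.
\end{definition}

Call $\bu$ \textit{generic} if $\bz_i^\top\bu\neq0$ for all $i$. A sufficiently small perturbation of $\bu$ cannot increase the count above, so the minimum may be restricted to generic $\bu$.

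\begin{definition}
The condition number $\kappa(D)$ is the least $\kappa\ge16$ such that every nonzero minor of the matrix with rows $(\bz_i^\top,y_i)$ has absolute value in $[1/\kappa,\kappa]$.
\end{definition}

This number is finite for every dataset, including those with ties or collinear covariates, and deleting observations cannot increase it. If all entries are fractions whose numerators and denominators are at most $2^b$ in absolute value, with $b\geq1$, then $\kappa(D)\le(d+1)!\,2^{b(d+1)^2}$.

\begin{lemma}\label{lem:cramer}
Suppose $\kappa(D)\le M$, and let $\Gamma=(d+1)^2M^2$.
\begin{enumerate}
\item[(a)] If $|r_i(\bt)|\le\tau\le1/\Gamma$ for all $i$ in a set $I$, then some $\bt'$ with $\lVert\bt'-\bt\rVert\le\Gamma\tau$ satisfies $r_i(\bt')=0$ for all $i\in I$.
\item[(b)] Some maximizer of $\rdepth(\cdot,D)$ has norm at most $\Gamma M$.
\end{enumerate}
\end{lemma}
\begin{proof}
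Let $I$ be nonempty and $|r_i(\bt)|\le\tau$ on $I$, with $\tau$ arbitrary for now. Take a nonsingular submatrix $Z_0$ of $(\bz_i^\top)_{i\in I}$ of maximum order $k$. By Cramer's rule the entries of $Z_0^{-1}$ are at most $M^2$ in absolute value. Hence a move of length at most $k^2M^2\tau\le\Gamma\tau$ sets the residuals in the rows of $Z_0$ to zero. If the system $\{r_i=0\}_{i\in I}$ is consistent, this move solves all of it.

If the system is inconsistent, then bordering $Z_0$ by the response column and some row in $I$ gives a nonzero minor. This minor is unchanged when the responses are replaced by the residuals $r_i(\bt)$. Expanding along that column gives $1/M\le(k+1)M\tau$, so $\tau>1/\Gamma$. This proves (a).

For (b), take any maximizer, and consider the polyhedron of fits at which each residual is either zero or has the same sign as at the maximizer. All of its points are maximizers. A minimal face of this polyhedron is the solution set of a consistent system $\{r_i=0\}_{i\in I}$. If $I$ is empty, this face contains $\boldsymbol 0$. Otherwise, apply the first paragraph with $\bt=\boldsymbol0$ and $\tau=M$.
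\end{proof}

\subsection{Related Literature}

The closest work is \citet{cm22}. Other DP regression estimators that draw on depth or robustness have accuracy guarantees under distributional assumptions \citep{lko22,ajrv23,abmt25}. The distribution-free baseline quoted in the introduction applies the exponential mechanism of \citet{mt07} to the $2^{O(d^2b)}$ faces of the arrangement of all $b$-bit hyperplanes.

More is known for halfspace depth, which is quasi-concave \citep{bmns19,bgsuz21,nty25}. In particular, \citet{aas26} optimize any quasi-concave score of sensitivity one on a finite domain $\mathcal Y\subset\rr^d$ with loss $\widetilde O(d^{1.5}8^{\log^*|\mathcal Y|}/\epsilon)$. This does not cover regression depth, whose contours need not be convex. For the related task of satisfying most constraints of a feasible linear system on a grid, the bounds of \citet{kmst20} and \citet{kt26} grow like $d^{2.5}$, with a milder dependence on precision than ours. The learner of \citet{my26} has sample complexity nearly linear in the Littlestone dimension, which is of order $d^2b$ for halfspaces on a $b$-bit grid.

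Several of our ingredients are borrowed. The matrices $A_w$ below are regularized M-estimators of scatter in the sense of \citet{mar76} and \citet{tyl87}, and $\log\det H$ is a regularized form of the volumetric barrier of \citet{vai96}. Charging the unstable part of an exponential mechanism to $\delta$ follows \citet{bgsuz21} and \citet{my26}. The last step of our estimator is the subspace mechanism of \citet{my26}, restricted to a ball. Treating tight constraints separately as equations also appears in private linear programming \citep{kmmst25,ennv25}, and the first step uses a deletion score of the kind in \citet{fdy22}. The new part is the density in Section \ref{sec:core} and its analysis.

\section{A DP Mechanism for Scores of Linear Inequalities}\label{sec:core}

Fix integers $m\ge1$ and $N\ge10m$, as well as $\epsilon\in(0,1]$ and $\delta\in(0,1)$. In this section the input is an indexed family $L$ of at most $m$ affine functions $\ell_i(\bt)=\ba_i^\top\bt+b_i$ with $\lVert\ba_i\rVert\le1$. We write $L-i$ for the family without $\ell_i$.

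\begin{definition}
A \textit{score} assigns to each $L$ a function $Q_L:[0,1]^L\to\rr$ that vanishes at zero and is nondecreasing and $1$-Lipschitz in each coordinate, such that $Q_{L-i}$ is $Q_L$ with coordinate $i$ set to zero. We let $q_L(\bt,\tau)\in[0,m]$ be the value of $Q_L$ at the indicator vector of $\{i:\ell_i(\bt)>\tau\}$.
\end{definition}

The goal is to nearly maximize $q_L(\cdot,0)$ privately. Let $\eta=e^{-N}$, $\sigma=N^{-3}$, $J=\lfloor\log_2d\rfloor+1$ and $u_0=1$. For $j=1,\dots,J$, define
\begin{align*}
\epsilon_j=\frac\epsilon4\left(\frac1J+\frac{2^{-j/2}}3\right),\qquad
\Delta_j=\frac{22\log N+2^{1-j}\log(1/\delta)}{\epsilon_j},\qquad
u_j=u_{j-1}+1+\Delta_j,
\end{align*}
and let $W=u_J+1$ and $\epsilon_0=(\log N)/W$. We have $\sum_{j\ge1}\epsilon_j\le\epsilon/2$ and $W\ge\Delta_1\ge44(\log N)/\epsilon$. Also, $\epsilon\Delta_j\le88J\log N+24\cdot2^{-j/2}\log(1/\delta)$. Therefore
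\begin{align}\label{eq:W}
\sum_{j=0}^J\epsilon_j\le\epsilon\qquad\text{and}\qquad W\le\frac{90}\epsilon\left(J^2\log N+\log\frac1\delta\right).
\end{align}
Our target loss is $15dW$, which any output achieves when $dW>m$. Until the statement of Theorem \ref{thm:core} we therefore assume $dW\le m\le N/10$.

\subsection{Local Ellipsoids}

For $A\succeq0$ and weights $c\in[0,1]^L$, let
\begin{align*}
t_i(\bt,A)=\eta^2+\ell_i(\bt)^2+\ba_i^\top A\ba_i,\qquad
s_i(\bt,A)=\frac{\max(\ell_i(\bt),0)^2}{t_i(\bt,A)},\qquad
K_c(\bt,A)=\Id+\sum_i\frac{c_i\ba_i\ba_i^\top}{t_i(\bt,A)}.
\end{align*}
We omit $c$ when all weights are one, and write $\rho_i(\bt)=t_i(\bt,0)$ and $H(\bt)=K(\bt,0)$. The vector $\bs(\bt,A)=(s_i(\bt,A))_i$ is a soft indicator of the inequalities $\ell_i>0$ that hold throughout $\bt+E(A)$.

If $\bt'=\bt+\bh$ with $\bh\in\lambda E(A)$ and $0<\lambda\le1/2$, then both $2|\ell_i(\bt)\ba_i^\top\bh|$ and $(\ba_i^\top\bh)^2$ are at most $\lambda t_i(\bt,A)$. Consequently,
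\begin{align}\label{eq:move}
e^{-2\lambda}\le\frac{t_i(\bt',A)}{t_i(\bt,A)}\le1+2\lambda\le e^{2\lambda}
\qquad\text{and}\qquad s_i(\bt',A)\ge s_i(\bt,A)-3\lambda.
\end{align}

For $v\ge1$, write $v^+=e^{2\sigma}v$ and $v^{++}=e^{4\sigma}v$. For $j=1,\dots,J$, let $V_j=\{u_je^{4\sigma k}:k=0,\dots,N^2-1\}$. Since $u_j\le N/10$, each $v\in V_j$ satisfies $v^{++}\le u_je^{4/N}\le u_j+1$.

\begin{lemma}\label{lem:scatter}
The following hold for every $\bt$.
\begin{enumerate}
\item[(a)] The map $A\mapsto K_c(\bt,A)^{-1}$ is nondecreasing and concave in the order $\preceq$.
\item[(b)] For $w\ge1$, the set $\{A\succeq0:A\preceq wK(\bt,A)^{-1}\}$ has a greatest element $A_w(\bt)$. This matrix satisfies $A_w=wK(\bt,A_w)^{-1}$ and $H(\bt)^{-1}\preceq A_w\preceq w\,\Id$. It is nondecreasing in $w$ and Borel measurable in $\bt$.
\item[(c)] If $\bt'\in\bt+\sigma E(A_v(\bt))$, then $A_v(\bt)\preceq A_{v^+}(\bt')\preceq A_{v^{++}}(\bt)$.
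\item[(d)] Each $V_j$ contains a $v$ with $\det A_{v^{++}}(\bt)\le2\det A_v(\bt)$. We call such a $v$ regular at $\bt$. It satisfies $A_{v^{++}}(\bt)\preceq2A_v(\bt)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The ridge regression identity gives
\begin{align*}
\bh^\top K_c(\bt,A)^{-1}\bh=\min_{\gamma\in\rr^L}\Big\{\Big\lVert\bh-\sum_i\gamma_i\sqrt{c_i}\,\ba_i\Big\rVert^2+\sum_i\gamma_i^2t_i(\bt,A)\Big\},
\end{align*}
which is a minimum of nondecreasing affine functions of $A$.

(b) The map $A\mapsto wK(\bt,A)^{-1}$ is continuous and nondecreasing, with values between $wH(\bt)^{-1}$ and $w\,\Id$. Its iterates from $w\,\Id$ therefore decrease to a fixed point. By induction, every iterate dominates every element of the set. The iterates are continuous in $\bt$, and the set grows with $w$.

(c) For $A=A_v(\bt)$, (\ref{eq:move}) gives $A=vK(\bt,A)^{-1}\preceq v^+K(\bt',A)^{-1}$, so $A\preceq A_{v^+}(\bt')$. In particular $\bt\in\bt'+\sigma E(A_{v^+}(\bt'))$, and the same argument with the points exchanged gives the second inequality.

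(d) Otherwise, the determinant would grow by a factor of more than $2^{N^2}$ between the levels $u_j$ and $u_j+1$. By (b), this factor is at most $(W(1+me^{2N}))^d\le e^{3Nd}\le e^{0.3N^2}$, a contradiction. For regular $v$, the eigenvalues of $A_v^{-1}A_{v^{++}}$ are at least one and have product at most two, so each is at most two.
\end{proof}

We will bound volume ratios by the function
\begin{align*}
\Psi_p(\bt,B)=\sum_{G\subset L,\ |G|\le p}\frac{\vol(B^{1/2}\ba_i:i\in G)}{\prod_{i\in G}\rho_i(\bt)^{1/2}}.
\end{align*}
It is nondecreasing in $p$ and $B$, and $\Psi_p(\bt,2B)\le2^{p/2}\Psi_p(\bt,B)$. It can be exponentially large in $N$ at individual points, but its local averages are much smaller.

\begin{lemma}\label{lem:avg}
If $0\prec B\preceq W\,\Id$, then $\avg_{\bt\in\bt_0+\sigma E(B)}\Psi_p(\bt,B)\le N^{6p}$ for every $\bt_0$.
\end{lemma}
\begin{proof}
Write $\bt=\bt_0+\sigma B^{1/2}\bh$ with $\bh$ uniform on the unit ball. Then $\ell_i(\bt)=\ell_i(\bt_0)+\bh_i^\top\bh$, where $\bh_i=\sigma B^{1/2}\ba_i$ has norm at most one. Consider a nonzero term with $|G|=k$. The vector $(\bh_i^\top\bh)_{i\in G}$ lies in $[-1,1]^k$ and has density at most
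\begin{align*}
\frac{\omega_{d-k}}{\omega_d\vol(\bh_i:i\in G)}\le\frac{(d/2)^k}{\sigma^k\vol(B^{1/2}\ba_i:i\in G)},
\end{align*}
because $\omega_l\ge2\omega_{l-1}/l$. For every real $b$,
\begin{align*}
\int_{-1}^1(\eta^2+(b+y)^2)^{-1/2}\,dy\le2\operatorname{arsinh}(e^N)\le4N.
\end{align*}
The average of the term is thus at most $(2dN^4)^k$. Summing over $G$ gives at most $(1+2mdN^4)^p\le N^{6p}$.
\end{proof}

\subsection{Support of an Ellipsoid}

For $u\ge1$, define
\begin{align*}
R_u(\bt,A)=\max\left\{\tr(BK_c(\bt,B)):\ c\in[0,1]^L,\ 0\preceq B\preceq A,\ B\preceq uK_c(\bt,B)^{-1}\right\}.
\end{align*}
The feasible set is compact and nonempty. The objective equals
\begin{align}\label{eq:obj}
\tr B+\sum_ic_i\frac{\ba_i^\top B\ba_i}{\rho_i(\bt)+\ba_i^\top B\ba_i},
\end{align}
so, informally, $R_u$ counts hyperplanes that meet the ellipsoid, with at most $u$ counted in each direction. Also, let $\nu_w(\bt,A)$ be the number of negative eigenvalues of $A-A_w(\bt)$. This number is nondecreasing in $w$ and nonincreasing in $A$.

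The next two proofs share a change of coordinates. Given $B\succeq0$, write $A_w(\bt)=XX^\top$ and $B=X\diag(\alpha)X^\top$ with $X$ invertible. Let $U=\{l:\alpha_l<1\}$, so $|U|=\nu_w(\bt,B)$. Let $\bh_i=X^\top\ba_i$, and let $\bh_{i,U}$ be its restriction to $U$. The fixed point equation says $X^\top K(\bt,A_w)X=w\,\Id$, and summing its diagonal entries over $U$ gives
\begin{align}\label{eq:iso}
\sum_{l\in U}(X^\top X)_{ll}+\sum_i\frac{\lVert\bh_{i,U}\rVert^2}{\rho_i(\bt)+\lVert\bh_i\rVert^2}=w|U|.
\end{align}

\begin{lemma}\label{lem:R}
The function $R_u(\bt,A)$ is nondecreasing in $A$ and has the following properties.
\begin{enumerate}
\item[(a)] Deleting one function from $L$ decreases it by an amount in $[0,1]$.
\item[(b)] It is at most $ud$, with equality if $A\succeq A_u(\bt)$.
\item[(c)] If $1\le w\le u$, then $R_u(\bt,A)\le ud-(u-w)\,\nu_w(\bt,A)$.
\item[(d)] If $1\le v\le u\le W$, $A\succeq A_v(\bt)$ and $\bt'\in\bt+\sigma E(A_v(\bt))$, then $R_u(\bt',A)\ge R_u(\bt,A)-1$.
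\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity is immediate. Let $(B,c)$ attain $R_u(\bt,A)$.

(a) Deleting $\ell_i$ amounts to requiring $c_i=0$. Setting $c_i$ to zero preserves feasibility and lowers (\ref{eq:obj}) by at most one.

(b) For any square factorization $B=YY^\top$, the last constraint is equivalent to $Y^\top K_c(\bt,B)Y\preceq u\,\Id$. The objective is the trace of the left side. If $A\succeq A_u(\bt)$, then $A_u(\bt)$ with unit weights is feasible and has value $ud$.

(c) Use the coordinates above, with $Y=X\diag(\alpha)^{1/2}$. The diagonal entries of $Y^\top K_c(\bt,B)Y$ indexed by $U$ sum to at most
\begin{align*}
\sum_{l\in U}\alpha_l(X^\top X)_{ll}+\sum_i\frac{\sum_{l\in U}\alpha_lh_{il}^2}{\rho_i(\bt)+\sum_{l\in U}\alpha_lh_{il}^2+\sum_{l\notin U}\alpha_lh_{il}^2}.
\end{align*}
This expression is nondecreasing in $\alpha_l$ for $l\in U$ and nonincreasing in the other $\alpha_l$. It is therefore at most its value when all $\alpha_l=1$, which is $w|U|$ by (\ref{eq:iso}). The other diagonal entries are each at most $u$. Finally, $|U|=\nu_w(\bt,B)\ge\nu_w(\bt,A)$.

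(d) Let $\lambda=N^{-2}$ and $B'=(1-\lambda)B+\lambda A_v(\bt)\preceq A$. Since $K_c\preceq K$ and $v\le u$, we have $A_v(\bt)\preceq uK_c(\bt,A_v(\bt))^{-1}$. The concavity in Lemma \ref{lem:scatter}(a) now gives $B'\preceq uK_c(\bt,B')^{-1}$. Because $B'\succeq(1-\lambda)B$, the value of (\ref{eq:obj}) at $(B',c)$ is at least $(1-\lambda)R_u(\bt,A)$.

Next, $\bt'-\bt\in\sigma\lambda^{-1/2}E(B')=\lambda E(B')$. With $c'=e^{-2\lambda}c$, (\ref{eq:move}) gives
\begin{align*}
e^{-4\lambda}K_c(\bt,B')\preceq K_{c'}(\bt',B')\preceq K_c(\bt,B').
\end{align*}
Hence $(B',c')$ is feasible at $\bt'$ and has value at least $(1-5\lambda)R_u(\bt,A)$. The claim follows from $5\lambda Wd\le1$.
\end{proof}

Call $A$ \textit{admissible} at $\bt$ if $A\succeq H(\bt)^{-1}$. The next lemma bounds the cost of enlarging an admissible ellipsoid in terms of the number of directions that must change.

\begin{lemma}\label{lem:join}
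Let $A$ be admissible at $\bt$, let $w\ge1$, and let $p=\nu_w(\bt,A)$. There is a matrix $A'$ with $A'\succeq A$ and $A'\succeq A_w(\bt)$ such that
\begin{align*}
Q_L(\bs(\bt,A'))\ge Q_L(\bs(\bt,A))-wp\qquad\text{and}\qquad
\left(\frac{\det A'}{\det A}\right)^{1/2}\le w^{p/2}\,\Psi_p(\bt,A_w(\bt)).
\end{align*}
\end{lemma}
\begin{proof}
Use the coordinates above with $B=A$, and let $A'=X\diag(\max(\alpha_l,1))X^\top$. Then
\begin{align*}
0\le s_i(\bt,A)-s_i(\bt,A')\le\frac{t_i(\bt,A')-t_i(\bt,A)}{t_i(\bt,A')}\le\frac{\lVert\bh_{i,U}\rVert^2}{\rho_i(\bt)+\lVert\bh_i\rVert^2}.
\end{align*}
By (\ref{eq:iso}), these terms sum to at most $wp$, which proves the first inequality.

Admissibility and $X^\top X\preceq w\,\Id$ give $\diag(1/\alpha_l)\preceq X^\top H(\bt)X\preceq w\,\Id+\sum_i\bh_i\bh_i^\top/\rho_i(\bt)$. Taking determinants of the $U\times U$ blocks and using the Cauchy--Binet formula,
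\begin{align*}
\frac{\det A'}{\det A}=\prod_{l\in U}\frac1{\alpha_l}\le\sum_{|G|\le p}w^{p-|G|}\frac{\vol(\bh_{i,U}:i\in G)^2}{\prod_{i\in G}\rho_i(\bt)}\le w^p\,\Psi_p(\bt,A_w(\bt))^2.
\end{align*}
The last step holds because projections do not increase Gram determinants and $\bh_i^\top\bh_k=\ba_i^\top A_w(\bt)\ba_k$.
\end{proof}

\subsection{The Mechanism}

Define
\begin{align*}
\Phi_L(\bt,A)=\frac1{\sqrt{\det A}}\exp\Big(-\lVert\bt\rVert+\epsilon_0Q_L(\bs(\bt,A))+\sum_{j=1}^J\epsilon_j\big(R_{u_j}(\bt,A)-u_jd\big)\Big),
\end{align*}
and let $f_L(\bt)>0$ be the supremum of $\Phi_L(\bt,A)$ over all $A$ admissible at $\bt$. Each set $\{f_L>y\}$ is the projection of a countable union of compact sets, in the variables $\bt$, $A$ and the pairs $(B,c)$ defining the $R_{u_j}$. Thus $f_L$ is Borel measurable. Let $P_L$ be the distribution with density proportional to $f_L$; integrability is shown below. In the excluded case $dW>m$, let $P_L$ be the point mass at $\boldsymbol0$.

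\begin{theorem}\label{thm:core}
For every score and every family $L$ of at most $m$ functions, the following hold.
\begin{enumerate}
\item[(a)] For each $\bt^\star$ with $\lVert\bt^\star\rVert\le1$, a draw $\bt\sim P_L$ satisfies $q_L(\bt,0)\ge q_L(\bt^\star,Ne^{-N})-15dW$ with probability at least $1-1/N$.
\item[(b)] $P_L\approx_{\epsilon,\delta}P_{L-i}$ for every $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both claims are trivial if $dW>m$, so suppose $dW\le m$. Let $Z=\int f_L$.

(a) If $A$ is admissible at $\bt$, the Cauchy--Binet formula gives $(\det A)^{-1/2}\le(\det H(\bt))^{1/2}\le\Psi_d(\bt,\Id)$. Also, $s_i\le1$, and $s_i=0$ when $\ell_i(\bt)\le0$. Therefore
\begin{align}\label{eq:upper}
f_L(\bt)\le e^{\epsilon_0q_L(\bt,0)}\,e^{-\lVert\bt\rVert}\,\Psi_d(\bt,\Id).
\end{align}
We have $e^{-\lVert\bt\rVert}\le e\cdot\avg_{\bt_0\in\bt+\sigma E(\Id)}e^{-\lVert\bt_0\rVert}$, so Tonelli's theorem and Lemma \ref{lem:avg} give
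\begin{align}\label{eq:mass}
\int e^{-\lVert\bt\rVert}\Psi_d(\bt,\Id)\,d\bt\le eN^{6d}\int e^{-\lVert\bt_0\rVert}\,d\bt_0=eN^{6d}\,d!\,\omega_d.
\end{align}
In particular, $Z$ is finite.

To bound $Z$ from below, let $q^\star=q_L(\bt^\star,N\eta)$, choose $v\in V_J$ regular at $\bt^\star$, and let $A=A_{v^{++}}(\bt^\star)$. If $\ell_i(\bt^\star)>N\eta$, then $1-s_i(\bt^\star,A)\le N^{-2}+\ba_i^\top A\ba_i/t_i(\bt^\star,A)$. The latter ratios sum to at most $\tr(AK(\bt^\star,A))\le Wd$, so $Q_L(\bs(\bt^\star,A))\ge q^\star-Wd-1$.

Now let $\bt\in\bt^\star+\sigma E(A_v(\bt^\star))$. Then $\lVert\bt\rVert\le2$, and $A\succeq A_{v^+}(\bt)$ by Lemma \ref{lem:scatter}(c). Hence $A$ is admissible at $\bt$, and $R_{u_j}(\bt,A)=u_jd$ for all $j$. By (\ref{eq:move}), moving from $\bt^\star$ to $\bt$ lowers the score by at most $3\sigma m\le1$. Integrating over these $\bt$ and using regularity,
\begin{align*}
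Z\ge2^{-1/2}e^{-2}\,\sigma^d\omega_d\,e^{\epsilon_0(q^\star-Wd-2)}.
\end{align*}
Since $e^{\epsilon_0W}=N$ and $W\geq2$, combining this with (\ref{eq:upper}) and (\ref{eq:mass}) gives
\begin{align*}
P_L\big(q_L(\bt,0)<q^\star-15dW\big)\le\sqrt2\,e^3\,d!\,N^{9d}\,N^{d+1-15d}\le N^{3-4d}\le1/N.
\end{align*}

(b) All quantities refer to $L$ unless they are marked with $L-i$. Since $H_{L-i}\preceq H$, a matrix that is admissible for $L-i$ is admissible for $L$. For such a matrix, Lemma \ref{lem:R}(a) and (\ref{eq:W}) give $\Phi_{L-i}\le\Phi_L\le e^\epsilon\Phi_{L-i}$. Call $A$ \textit{fragile} at $\bt$ if it is admissible for $L$ but not for $L-i$. By Lemma \ref{lem:dom}, it suffices to find $g\geq0$ with $\int g\le\delta Z$ such that $\Phi_L(\bt,A)\le g(\bt)$ whenever $A$ is fragile at $\bt$. Fix such a pair $(\bt,A)$.

\textit{Choosing a level.} Writing $A_2=A_2(\bt)$ and using $\ba_i\ba_i^\top\preceq(\ba_i^\top A_2\ba_i)A_2^{-1}$, we have
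\begin{align*}
H_{L-i}(\bt)\succeq K(\bt,A_2)-\frac{\ba_i\ba_i^\top}{t_i(\bt,A_2)}\succeq2A_2^{-1}-A_2^{-1}=A_2^{-1}.
\end{align*}
A fragile matrix therefore does not dominate $A_2$. Thus the integers $p_j=\nu_{u_j+1}(\bt,A)$ satisfy $1\le p_0\le\dots\le p_J\le d<2^J$. Let $j\ge1$ be the first index with $p_j\le2p_{j-1}$, which must exist, and let $p=p_{j-1}$. Then $p\ge2^{j-1}$. By Lemma \ref{lem:R}(c) and the definition of $\Delta_j$,
\begin{align}\label{eq:gain}
R_{u_j}(\bt,A)\le u_jd-\Delta_jp\qquad\text{and}\qquad e^{-\epsilon_j\Delta_jp}\le\delta N^{-22p}.
\end{align}

\textit{Repairing the ellipsoid.} Choose $v\in V_j$ regular at $\bt$. Apply Lemma \ref{lem:join} with $w=v^{++}$ to obtain $A'$, noting that $\nu_w(\bt,A)\le p_j\le2p$. Let $\bt'$ be any point of $\bt+\sigma E(A_v(\bt))$. By Lemma \ref{lem:scatter}(c), $A'\succeq A_{v^+}(\bt')\succeq A_v(\bt)$, so $A'$ is admissible at $\bt'$. Passing from $(\bt,A)$ to $(\bt',A')$ changes the terms in the exponent of $\Phi_L$ as follows.
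\begin{itemize}
\item The norm increases by at most $\sigma\sqrt W\le1$.
\item The score decreases by at most $2pW+1$, by Lemma \ref{lem:join} and (\ref{eq:move}).
\item For $k\le j$, we have $u_k\le v^+$, so $R_{u_k}(\bt',A')=u_kd$. None of these terms decreases, and $R_{u_j}$ increases by at least $\Delta_jp$.
\item For $k>j$, we have $u_k\ge v$, so $R_{u_k}$ decreases by at most one, by monotonicity and Lemma \ref{lem:R}(d).
\end{itemize}
For the determinant, regularity gives $A_{v^{++}}(\bt)\preceq2A_{v^+}(\bt')$, so
\begin{align*}
(\det A'/\det A)^{1/2}\le(2W)^p\,\Psi_{2p}(\bt,A_{v^+}(\bt')).
\end{align*}
Using (\ref{eq:gain}), $e^{2p\epsilon_0W}=N^{2p}$ and $2W\le N$, we conclude that
\begin{align}\label{eq:repair}
\Phi_L(\bt,A)\le e^2\,\delta N^{-19p}\,\Psi_{2p}(\bt,A_{v^+}(\bt'))\,f_L(\bt').
\end{align}

\textit{Integrating.} For each $v\in\bigcup_jV_j$ and $p\in\{1,\dots,d\}$, define $g_{v,p}(\bt)$ to be the average of the right side of (\ref{eq:repair}) over $\bt'\in\bt+\sigma E(A_v(\bt))$ if $v$ is regular at $\bt$, and zero otherwise. We have shown that $g=\sum_{v,p}g_{v,p}$ dominates $\Phi_L$ at every fragile pair.

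Consider a pair $(\bt,\bt')$ that occurs in the definition of $g_{v,p}$. By Lemma \ref{lem:scatter}(c), $\bt\in\bt'+\sigma E(A_{v^+}(\bt'))$. By the same lemma and regularity, the volume of this ellipsoid is at most $\sqrt2$ times that of $\sigma E(A_v(\bt))$. Tonelli's theorem and Lemma \ref{lem:avg} now give
\begin{align*}
\int g_{v,p}\le\sqrt2\,e^2\,\delta N^{-19p}\int f_L(\bt')\avg_{\bt\in\bt'+\sigma E(A_{v^+}(\bt'))}\Psi_{2p}(\bt,A_{v^+}(\bt'))\,d\bt'\le11\,\delta N^{-7p}Z.
\end{align*}
There are at most $JN^2d\le N^4$ pairs $(v,p)$, so $\int g\le\delta Z$.
\end{proof}

\section{DP Regression Estimation}\label{sec:reg}

\subsection{The Estimator}

Algorithm \ref{alg:main} has three steps. It first selects a scale privately. It then uses Theorem \ref{thm:core} to find a fit that is deep when tiny residuals are counted as zero. Finally, it makes almost all of these residuals exactly zero.

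Let $o_k(D)$ be the least number of observations that must be deleted from $D$ to make its condition number at most $2^{2^k}$. Let $\Pi_i=\{\bt:r_i(\bt)=0\}$. The second step uses the score
\begin{align}\label{eq:score}
Q_L(\bs)=\min_{\bu\ne\boldsymbol0}\ \sum_{l:\ \ba_l^\top\bu\le0}s_l.
\end{align}

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{return}
\Input{$(D,\epsilon,\delta,\beta)$}
$\epsilon'\gets\epsilon/8$, \ $\delta'\gets\delta/9$, \ $S\gets\lceil5n/\beta\rceil$\;
\tcp{Step 1: select a scale}
Draw $k\in\{2,3,\dots\}$ with probability proportional to $2^{-k}\exp(-\epsilon'o_k(D))$\;
$M\gets2^{2^k}$, \ $\Gamma\gets(d+1)^2M^2$, \ $N\gets\lceil20S\log\Gamma\rceil$, \ $\tau_h\gets\Gamma^{2(h-S)}$ for $h=0,\dots,S$\;
Retain the observations whose entries are all at most $M$ in absolute value\;
\tcp{Step 2: find an approximately deep fit}
$L\gets$ the functions $\ell_{i,\pm}(\bvt)=\Gamma^{-2}(\tau_0\pm r_i(\Gamma M\bvt))$ for retained $i$\;
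Draw $\bvt\sim P_L$, with score (\ref{eq:score}) and parameters $m=2n$, $N$, $\epsilon'$, $\delta'$\;
$\tilde\bt\gets\Gamma M\bvt$\;
\tcp{Step 3: make near ties exact}
Draw $h$ uniformly from $\{0,\dots,S-1\}$\;
$I\gets\{\text{retained }i:|r_i(\tilde\bt)|\le\tau_h\}$\;
$\mathcal F\gets$ the distinct sets $\bigcap_{i\in G}\Pi_i$, $G\subset I$, including $\rr^d$, that contain a point within $\Gamma\tau_h$ of $\tilde\bt$\;
$n(F)\gets\#\{i\in I:F\subset\Pi_i\}$ for each $F\in\mathcal F$\;
Draw $F\in\mathcal F$ with probability proportional to $(\delta'/e)^{\codim F}\exp(\epsilon'n(F))$\;
\Output{the orthogonal projection $\hat\bt$ of $\tilde\bt$ onto $F$}
\caption{DPEllipsoidReg}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n,d\ge1$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. Algorithm \ref{alg:main} is $(\epsilon,\delta)$-DP on $\DD$. For every $D\in\DD$, with probability at least $1-\beta$,
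\begin{align*}
\loss(\hat\bt,D)\le\Lambda(D):=\frac{Cd}\epsilon\left[\log\frac1\delta+\log^2(2d)\,\log\frac{n\log\kappa(D)}\beta\right].
\end{align*}
\end{theorem}
\begin{proof}
A retained observation has $\lVert\bz_i\rVert\le\sqrt d\,M$, so the gradient of $\ell_{i,\pm}$ has norm at most $\sqrt d\,M^2/\Gamma\le1$. Also, $N\ge20n$. Thus Theorem \ref{thm:core} applies in Step 2.

\textit{Privacy.} Replacing one observation changes each $o_k$ by at most one, so Step 1 is $(2\epsilon',0)$-DP. Given $k$, a replacement deletes at most two functions from $L$ and inserts at most two. By Theorem \ref{thm:core}(b) and (\ref{eq:group}), Step 2 is $(4\epsilon',4e^{3\epsilon'}\delta')$-DP.

For Step 3 we include the argument of \citet{my26}. Fix $k$, $\tilde\bt$ and $h$, and delete one index $i$ from $I$. No new set enters $\mathcal F$, and the weight of each remaining set is divided by $1$ or $e^{\epsilon'}$. If $F$ leaves $\mathcal F$, let $F^-$ be the intersection of the hyperplanes $\Pi_l\supset F$ with $l\in I\setminus\{i\}$. Then $F^-$ remains in $\mathcal F$, $F=F^-\cap\Pi_i$, and $\codim F=\codim F^-+1$. Hence $F\mapsto F^-$ is injective, and the old weight of $F$ is at most $\delta'$ times the new weight of $F^-$. Lemma \ref{lem:dom} shows that the two distributions are related by $\approx_{\epsilon',\delta'}$. Step 3 is therefore $(2\epsilon',2e^{\epsilon'}\delta')$-DP under replacement. Since $4e^{3/8}+2e^{1/8}<9$, composition gives $(\epsilon,\delta)$-DP.

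\textit{Accuracy.} We identify five events, each of which fails with probability at most $\beta/5$. Let $k^\star=\lceil\log_2\log_2\kappa(D)\rceil$. Since $o_{k^\star}(D)=0$, the weights in Step 1 sum to at least $2^{-k^\star}$. This gives the first two events,
\begin{align}\label{eq:scale}
k\le k^\star+\lceil\log_2(5/\beta)\rceil\qquad\text{and}\qquad o:=o_k(D)\le\frac{k^\star+\log(5/\beta)}{\epsilon'}.
\end{align}

Let $D^\circ$ consist of $n-o$ observations of $D$ with $\kappa(D^\circ)\le M$. All of them are retained. By Lemma \ref{lem:cramer}(b), $D^\circ$ has a deepest fit $\bt^\star$ with $\lVert\bt^\star\rVert\le\Gamma M$. As with regression depth, the minimum in (\ref{eq:score}) may be restricted to generic $\bu$. For such $\bu$, the sum contains exactly one function for each retained $i$, namely $\ell_{i,\pm}$ with $\pm=\sign(\bz_i^\top\bu)$. If $r_i(\bt^\star)\bz_i^\top\bu\ge0$, the value of this function at $\bt^\star/(\Gamma M)$ is at least $\Gamma^{-2S-2}>e^{-N/2}\ge Ne^{-N}$. Hence
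\begin{align*}
q_L\big(\bt^\star/(\Gamma M),Ne^{-N}\big)\ge\rdepth(\bt^\star,D^\circ)\ge\max_{\bt}\rdepth(\bt,D)-o.
\end{align*}
Since $1/N\le\beta/5$, Theorem \ref{thm:core}(a) gives the third event,
\begin{align}\label{eq:approx}
q_L(\bvt,0)\ge\max_{\bt}\rdepth(\bt,D)-o-15dW,
\end{align}
where $W$ is computed from $N$, $\epsilon'$ and $\delta'$.

The fourth event is that no $|r_i(\tilde\bt)|$ lies in $(\tau_h,\tau_{h+1}]$. It fails with probability at most $n/S\le\beta/5$.

By Lemma \ref{lem:cramer}(a), applied to $D^\circ$, the intersection of the $\Pi_i$ over $i\in I\cap D^\circ$ belongs to $\mathcal F$. Its weight is at least $(\delta'/e)^de^{\epsilon'(|I|-o)}$. Each member of $\mathcal F$ is an intersection of at most $d$ of the hyperplanes, so $|\mathcal F|\le(n+1)^d$. This gives the fifth event,
\begin{align}\label{eq:flat}
|I|-n(F)\le o+\frac{d\log(e(n+1)/\delta')+\log(5/\beta)}{\epsilon'}.
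\end{align}

Suppose all five events occur. The final projection changes each retained residual by at most $\sqrt d\,M\Gamma\tau_h\le\tau_{h+1}$. Fix a generic $\bu$. At least $q_L(\bvt,0)$ retained observations satisfy $\tau_0+\sign(\bz_i^\top\bu)\,r_i(\tilde\bt)>0$. Consider one of them. If $i\notin I$, then $|r_i(\tilde\bt)|>\tau_{h+1}>\tau_0$, so both $r_i(\tilde\bt)$ and $r_i(\hat\bt)$ have the sign of $\bz_i^\top\bu$. If $i\in I$ and $F\subset\Pi_i$, then $r_i(\hat\bt)=0$. In either case $r_i(\hat\bt)\bz_i^\top\bu\ge0$. It follows that
\begin{align*}
\rdepth(\hat\bt,D)\ge q_L(\bvt,0)-(|I|-n(F)).
\end{align*}
With (\ref{eq:approx}) and (\ref{eq:flat}), this gives
\begin{align*}
\loss(\hat\bt,D)\le2o+15dW+\frac{d\log(e(n+1)/\delta')+\log(5/\beta)}{\epsilon'}.
\end{align*}
We may assume $d\le n$, since the loss never exceeds $n$. Then (\ref{eq:scale}) shows that $\log N$ and $\epsilon o$ are both $O(\log(n\log\kappa(D)/\beta))$, and (\ref{eq:W}) completes the proof.
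\end{proof}

We next return to the sampling setting of Theorem 5 of \citet{cm22}. For a distribution $T$ of $(\bx,y)$, with $\bz=(1,\bx^\top)^\top$, let $\rdepth(\bt,T)=\inf_{\bu\ne\boldsymbol0}T\big((y-\bz^\top\bt)\,\bz^\top\bu\ge0\big)$.

\begin{corollary}
If $D$ consists of independent draws from any distribution $T$, then with probability at least $1-2\beta$,
\begin{align*}
\sup_{\bt}\rdepth(\bt,T)-\rdepth(\hat\bt,T)\le C'\sqrt{\frac{d+\log(1/\beta)}n}+\frac{\Lambda(D)}n,
\end{align*}
where $C'$ is an absolute constant.
\end{corollary}
\begin{proof}
Each set in the definition of depth is a union of two intersections of two halfspaces, so these sets form a class of VC dimension $O(d)$. For such a class, with probability at least $1-\beta$, empirical and population probabilities differ uniformly by $O(\sqrt{(d+\log(1/\beta))/n})$ \citep{dl01}. The same bound then holds for $|\rdepth(\bt,D)/n-\rdepth(\bt,T)|$, uniformly in $\bt$. Now apply Theorem \ref{thm:main}.
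\end{proof}

\subsection{A Lower Bound on the Depth Loss}

The next result applies a standard packing argument \citep{ht10} to a design on which regression depth is a sum of $d$ univariate depths.

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1]$ and $\delta>0$, and suppose
\begin{align*}
m_0=\min\left(\Big\lfloor\frac nd\Big\rfloor,\ \Big\lfloor\frac1\epsilon\log\frac\epsilon{24\delta}\Big\rfloor\right)\ge1.
\end{align*}
For every $(\epsilon,\delta)$-DP estimator there is a dataset in $\DD$, with integer entries in $[0,\lceil1/\delta\rceil+1]$, on which the depth loss is at least $dm_0/2$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Let $\bx^{(1)},\dots,\bx^{(d)}$ be the origin and the coordinate vectors of $\rr^{d-1}$. Draw $Y_1,\dots,Y_d$ independently and uniformly from $\{1,\dots,\lceil1/\delta\rceil\}$, and include $m_0$ copies of each $(\bx^{(j)},Y_j)$. If $n-dm_0$ is odd, add one more copy of $(\bx^{(1)},Y_1)$. Divide the remaining observations equally between $(\bx^{(1)},0)$ and $(\bx^{(1)},\lceil1/\delta\rceil+1)$.

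The $d$ distinct vectors $\bz_i$ form a basis, so generic directions $\bu$ realize all sign patterns on them. The depth of a fit is therefore the sum over $j$ of the smaller of two counts: the number of responses at $\bx^{(j)}$ that are at least the fitted value, and the number that are at most the fitted value. The $j$th term is maximized when the fitted value equals $Y_j$, and is smaller by at least $m_0$ otherwise. All $d$ terms can be maximized simultaneously.

Replacing the at most $m_0+1$ copies of the response $Y_j$ by $1$ produces a dataset independent of $Y_j$. On that dataset, the estimator's fitted value at $\bx^{(j)}$ equals $Y_j$ with probability at most $\delta$. By (\ref{eq:group}), the corresponding probability on the original dataset is at most $e^{\epsilon(m_0+1)}(\delta+\delta/\epsilon)\le e/12<1/4$. By Markov's inequality, at least $d/2$ fitted values miss with probability at least $1/2$. Some fixed choice of $Y_1,\dots,Y_d$ has the same property.
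\end{proof}

\begin{remark}
Suppose $\delta\le(\epsilon/100)^2$ and $n\ge d\log(1/\delta)/\epsilon$. Then $m_0\ge\log(1/\delta)/(2\epsilon)$, and the datasets above satisfy $\kappa(D)\le(d+1)!\,(\lceil1/\delta\rceil+1)\le e^{n^2}$. Consider the smallest loss that can be guaranteed with probability $3/4$ on all datasets with $\kappa(D)\le e^{n^2}$. Theorems \ref{thm:main} and \ref{thm:lower} show that it is
\begin{align*}
\Theta\big(d\log(1/\delta)/\epsilon\big)\qquad\text{whenever}\qquad\log(1/\delta)\ge\log^2(2d)\log n.
\end{align*}
Whenever $\delta\le1/n$, they determine it up to a factor of $O(\log^2(2d))$.
\end{remark}

\section{Discussion}\label{sec:disc}

The deepest regression can be approximated under $(\epsilon,\delta)$-DP, without input bounds, at a depth loss nearly linear in the number of coefficients. Some dependence on the dataset beyond $n$ and $d$ must remain. When $d=1$, a fit of positive depth is an interior point of the data, and \citet{bnsv15} show that for small $\delta$ the sample size needed to find one privately is unbounded as the domain grows. Their lower bound grows like $\log^*$ of the domain size, and we do not know whether $\log\log\kappa$ can be reduced to that order in Theorem \ref{thm:main}. We also do not know whether the factor $\log^2(2d)$ is needed for moderate $\delta$.

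The result has two further limitations. First, it concerns attainable accuracy: Algorithm \ref{alg:main} is defined in exact real arithmetic, and we give no efficient sampler. Unlike the estimators of \citet{cm22}, its output also need not be log-concave given the data. Second, we do not improve the Tukey median results of that paper. Theorem \ref{thm:core} is useful when each observation contributes a bounded number of hyperplanes, whereas one observation can affect many of the hyperplanes that bound a halfspace depth contour.

\end{document}
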